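\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\def\ag{\mathbf{a}}\def\wg{\mathbf{w}}\def\xg{\mathbf{x}}\def\yg{\mathbf{y}}\def\zg{\mathbf{z}}
\def\Ag{\mathbf{A}}\def\Bg{\mathbf{B}}\def\Cg{\mathbf{C}}\def\Dg{\mathbf{D}}\def\Eg{\mathbf{E}}
\def\Hg{\mathbf{H}}\def\Ig{\mathbf{I}}\def\Og{\mathbf{O}}\def\Pg{\mathbf{P}}\def\Rg{\mathbf{R}}
\def\Sg{\mathbf{S}}\def\Tg{\mathbf{T}}\def\Ug{\mathbf{U}}\def\Vg{\mathbf{V}}\def\Wg{\mathbf{W}}
\def\Xg{\mathbf{X}}\def\Yg{\mathbf{Y}}\def\Zg{\mathbf{Z}}
\def\De{\boldsymbol{\Delta}}\def\Si{\boldsymbol{\Sigma}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
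\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{On the conversion of non-elliptical samples into Gaussian samples with Tyler's scatter matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many independent observations of an unknown, possibly heavy-tailed law on $\mR^m$ are needed to simulate $n$ independent Gaussian vectors whose covariance is Tyler's scatter matrix of that law. The simulation must be accurate in total variation, up to one common scale factor. No symmetry is assumed. We assume that the location is known, that quadratic forms of the standardized directions satisfy a variance bound with constant $\kappa$, and that $m$ is large compared with $\kappa$. For fixed $\kappa$ and fixed accuracy, an explicit procedure succeeds with $O((n+m\sqrt n)\log^3(mn))$ observations. Conversely, once $\kappa$, $m$ and $n$ exceed absolute constants, every procedure valid on the whole class needs a number of order at least $n+m\sqrt n/\log(2+m^2/n)$. In the random matrix regime, where $n$ is proportional to $m$, the answer for such a class is therefore $m^{3/2}$ up to logarithms.
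\end{abstract}

\section{Introduction}
Maronna's $M$-estimators of scatter \cite{maronna} were designed to replace the sample covariance matrix when the data have heavy tails. Chitour, Couillet and Pascal \cite{ccp} proved that, along suitable families of weight functions adapted to heavier and heavier tails, they converge to a multiple of Tyler's estimator \cite{tyler}. This singles out Tyler's matrix as the natural scatter parameter when nothing is known about the tails. The motivation in \cite{ccp} came from a programme which aims at carrying Gaussian theory over to robust estimators. For elliptical data in fixed dimension, Tyler's estimator has the limit law of a normalized Wishart matrix \cite{tyler,pascal}. When the dimension $m$ grows with the sample size $N$, $M$-estimators are close in operator norm to weighted sample covariance matrices \cite{cps,zcs,rkn}, and Tyler's estimator has the Gaussian error rates under ellipticity \cite{fm,lr}.

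Each of these results transfers a particular Gaussian property. One would transfer all scale invariant procedures at once by converting the $N$ observations into $n$ vectors which no scale invariant test can tell from a Gaussian sample with the right covariance. This is a comparison of experiments in the sense of Le Cam \cite{lecam}. The closest work known to us is on sample amplification \cite{axelrod}, where the input and the output have the same law. In our problem the input law is unknown and need not be elliptical.

The obvious method is to draw Gaussian vectors from an estimate of the scatter. The squared Frobenius error of the usual estimates is of order $m^2/N$. Pinsker's inequality validates the method when $N\gg m^2n$. On the other hand, $n$ Gaussian vectors reveal a squared error of order $m/n$ \cite{caima}, so that one cannot expect it to work below $N\approx mn$.

We prove that, under a variance bound on quadratic forms of the directions, the optimal number is $n+m\sqrt n$ up to logarithmic factors. The construction feeds the observations one at a time into a kinetic process whose equilibrium depends on their law, up to a negligible error, only through one expectation. The lower bound shows that with fewer observations the output must carry traces of individual inputs, which a Gaussian sample does not.

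Several ideas are borrowed. Compensating the noise of a force by friction is due to \cite{cfg}. Exact equilibrium under unbiased noisy forces is known for piecewise deterministic samplers \cite{bfr,pakman}; see also \cite{ccdr} for high-accuracy sampling from noisy gradients. Our Lyapunov function is that of \cite{cheng}. The ingredient added here is a smooth, non-expanding jump, which makes the cost proportional to the norm of the noise instead of its square when the noise is spread over many directions. The lower bound is inspired by tracing arguments in differential privacy \cite{buv,dssuv}.

Section II states the theorem, Section III proves it, and Section IV lists what remains open.

\section{Notations and statement of the results}
Let $m\geq2$. We write ${\rm Sym}_m$ for the real symmetric $m\times m$ matrices, ${\rm PSD}_m$ for the positive definite ones and $\Ig$ for the identity. The Euclidean and Frobenius norms are both denoted $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\op$ is the operator norm. The standard deviation is denoted $\sd$. The letters $c,C$ stand for positive absolute constants, which may change from line to line.

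Let $\mathbb S$ be the sphere of radius $\sqrt m$ in $\mR^m$. For $\Tg\in{\rm PSD}_m$ and $\yg\neq0$, set
\[
\nu_\Tg(\yg)=\sqrt m\,\Tg^{-1/2}\yg/\|\Tg^{-1/2}\yg\|\in\mathbb S .
\]
If $\xg$ has law $Q$ on $\mathbb S$, set
\[
\Sg(Q)=\E[\xg\xg^T],\qquad
k(Q)=\sup\big\{\E(\xg^T\Ag\xg)^2:\ \Ag\in{\rm Sym}_m,\ \Tr\Ag=0,\ \|\Ag\|=1\big\}.
\]

\begin{deff}
The law $F$ of a vector $\yg\in\mR^m\setminus\{0\}$ is \emph{$\kappa$-admissible, with scatter $\Pg\in{\rm PSD}_m$}, if
\begin{itemize}
\item[$(C1)$] $\Tr\Pg=m$ and $\Pg$ solves Tyler's equation
\[
({\rm Eq})\qquad \Pg=m\,\E\Big[\frac{\yg\yg^T}{\yg^T\Pg^{-1}\yg}\Big];
\]
\item[$(C2)$] the law $Q$ of $\nu_\Pg(\yg)$ satisfies $k(Q)\leq\kappa$.
\end{itemize}
\end{deff}

Equation $({\rm Eq})$ says that $\Sg(Q)=\Ig$. For an empirical law, its solution is Tyler's estimator. Admissibility is preserved by invertible linear maps. It is also preserved when $\yg$ is multiplied by any nonzero random scalar, so it does not restrict the tails. Under $(C1)$ one always has $k(Q)\leq m$, and $1-k(Q)/m$ is the smallest eigenvalue, on traceless matrices, of the normalized Hessian of \cite{ccp} for Tyler's weight. Lemma \ref{pert} shows that $\Pg$ is unique when $\kappa\leq m/200$.

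\begin{deff}
An \emph{$(N,n)$-converter} is a randomized map from $(\yg_1,\ldots,\yg_N)$ to a matrix $\Xg\in\mR^{m\times n}$. Its \emph{error} at $(F,\Pg)$ is the total variation distance between the laws of
\[
\Xg/\|\Xg\|\qquad\text{and}\qquad \Pg^{1/2}\Zg/\|\Pg^{1/2}\Zg\|,
\]
where the $\yg_i$ are independent with law $F$, the entries of $\Zg\in\mR^{m\times n}$ are independent $\cN(0,1)$, and $0/0=0$.
\end{deff}

An error at most $\eps$ means that one can couple $\Xg$ and $\Zg$ so that $\Xg=s\Pg^{1/2}\Zg$ for some $s>0$, with probability at least $1-\eps$.

\begin{thm}\label{th1}
There are absolute constants $c,C>0$ with the following properties. Let $n\geq1$, $\kappa\geq1$, $0<\eps\leq1/2$ and $L=\log(\kappa mn/\eps)$.
\begin{itemize}
\item[$(A)$] If $m\geq C\kappa$ and
\[
N\geq C\,(\kappa L^3+\kappa^2\eps^{-3})\,(n+m\sqrt n),
\]
there is an $(N,n)$-converter, depending only on $m,n,\kappa,\eps$, whose error is at most $\eps$ at every $\kappa$-admissible law.
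\item[$(B)$] If $m,n\geq C$, $\kappa\geq576$, and an $(N,n)$-converter has error at most $1/4$ at every $\kappa$-admissible law, then
\[
N\geq c\Big(n+\frac{m\sqrt n}{\log(2+m^2/n)}\Big).
\]
\item[$(C)$] Consider instead the laws for which $\Si=\E[\yg\yg^T]\in{\rm PSD}_m$ exists and $\wg=\Si^{-1/2}\yg$ satisfies $\|\wg\|^2\leq\kappa m$ and $\Var(\wg^T\Ag\wg)\leq\kappa\|\Ag\|^2$ for all $\Ag\in{\rm Sym}_m$. If $N\geq C\kappa^2L^3(n+m\sqrt n)$, there is an $(N,n)$-converter whose output is within total variation $\eps$ of $\Si^{1/2}\Zg$ for every such law.
\end{itemize}
\end{thm}

\begin{rmk}\label{rem}~
\begin{enumerate}
\item Take any scale invariant detector, estimator or confidence region designed for $n$ Gaussian observations. Applied to the output of Item $(A)$, it keeps all its Gaussian error probabilities up to $\eps$, for every $\kappa$-admissible law and whatever the condition number of $\Pg$. Item $(C)$ treats the constant weight function, at the opposite end from Tyler's. There the scale is recovered too, and the cost is polylogarithmic in $1/\eps$.

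\item For fixed $\kappa\geq576$, fixed $\eps\leq1/4$ and large $m,n$, Items $(A)$ and $(B)$ match up to logarithms. When $n$ is proportional to $m$ they give $N=m^{3/2+o(1)}$. By Item $(B)$, the ratio $N/n$ can stay bounded only if $n$ is at least of order $m^2$. On this class, no processing of the data can therefore give a total variation analogue of the equivalences of \cite{cps,zcs}, in which $m$, $n$ and $N$ are comparable.

\item Elliptical laws without an atom at $0$ are $2$-admissible. More generally, let $\yg=\tau\Cg\wg$, with $\Cg$ invertible and $\tau\neq0$ an arbitrary random scalar. Suppose that $\wg\neq0$ almost surely, $\E[\wg\wg^T]=\Ig$, and, for some $\kappa_0\geq1$,
\begin{equation}\label{ex}
\Var(\wg^T\Ag\wg)\leq\kappa_0\|\Ag\|^2\ \ (\Ag\in{\rm Sym}_m),\qquad \Pr(\|\wg\|^2<m/2)\leq\kappa_0/m^2 .
\end{equation}
If $m\geq C\kappa_0^2$, the law of $\yg$ is $720\kappa_0$-admissible. This is checked after Lemma \ref{pert}. Condition \eqref{ex} holds with bounded $\kappa_0$ when the entries of $\wg$ are independent and centered with bounded fourth moments. If they are also identically distributed and symmetric, then $\Pg$ is proportional to $\Cg\Cg^T$.
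\end{enumerate}
\end{rmk}

\section{Proof of Theorem \ref{th1}}
We first show that, after whitening by Tyler's estimator of a pilot sample, $\Pg$ may be replaced by a plain second moment matrix. We then build a device which turns unbiased observations of a vector $\theta$ into one draw from $\cN(\theta,2\Ig)$. A logarithmic number of calls to this device produces the Gaussian sample, which gives Items $(A)$ and $(C)$. Item $(B)$ is proved last.

We use the following consequence of Pinsker's inequality: for $\Si_0,\Si_1\in{\rm PSD}_m$,
\begin{equation}\label{tv}
d_{\rm TV}\big(\cN(0,\Si_1)^{\otimes n},\cN(0,\Si_0)^{\otimes n}\big)\leq C\sqrt n\,\|\Si_0^{-1/2}\Si_1\Si_0^{-1/2}-\Ig\| .
\end{equation}
We also use the matrix Chernoff bounds \cite{tropp}. Let $\Wg$ be a sum of independent nonnegative $d\times d$ matrices of operator norm at most $R$. Then $\Pr(\|\Wg\|_\op\geq s)\leq d\,2^{-s/R}$ for $s\geq6\|\E\Wg\|_\op$. If $\E\Wg=\Ig$, then $\Pr(\|\Wg-\Ig\|_\op\geq\eta)\leq2d\,e^{-\eta^2/(3R)}$ for $0<\eta<1$.

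\subsection{Reduction to a second moment matrix}
Let $\xg$ have law $Q$ on $\mathbb S$ and put $k=k(Q)$. For every $\Ag\in{\rm Sym}_m$ and every centered scalar function $a(\xg)$,
\begin{equation}\label{basic}
\Var(\xg^T\Ag\xg)\leq k\|\Ag\|^2,\qquad \|\E[a(\xg)\xg\xg^T]\|\leq\sqrt k\,\sd(a).
\end{equation}
Indeed $\xg^T\xg$ is constant, so $\Ag$ may be replaced by its traceless part. For the same reason $\E[a\,\xg\xg^T]$ is traceless, and the second bound follows by duality and the Cauchy--Schwarz inequality. For $\Tg\in{\rm PSD}_m$ define
\[
w_\Tg(\xg)=\frac m{\xg^T\Tg^{-1}\xg},\qquad \Psi_Q(\Tg)=\frac{\E[w_\Tg\,\xg\xg^T]}{\E w_\Tg}.
\]

\begin{lemma}\label{step}
Suppose $\|\Tg-\Ig\|_\op\leq1/2$ and let $\zg=\nu_\Tg(\xg)$. Then, for all $\Ag\in{\rm Sym}_m$,
\[
\|\Psi_Q(\Tg)-\Sg(Q)\|\leq\frac{5\sqrt k}m\,\sd(\xg^T\Tg^{-1}\xg),\qquad
\Var(\zg^T\Ag\zg)\leq144k\|\Ag\|^2 .
\]
\end{lemma}
\begin{proof}
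We have $1/2\leq w_\Tg\leq3/2$, and $s\mapsto1/s$ is $9/4$-Lipschitz on $[2/3,2]$. The first bound is then \eqref{basic} with $a=w_\Tg/\E w_\Tg-1$.

For the second, let $b=\Tr(\Tg^{-1}\Ag)/\Tr(\Tg^{-1})$, so that $\|b\Ig\|\leq3\|\Ag\|$. The matrix $\Ag'=\Tg^{-1/2}(\Ag-b\Ig)\Tg^{-1/2}$ is traceless and $\|\Ag'\|\leq8\|\Ag\|$. Since $\zg^T\Ag\zg-bm=w_\Tg\,\xg^T\Ag'\xg$, the variance is at most $\frac94\cdot64k\|\Ag\|^2$.
\end{proof}

\begin{lemma}\label{pert}
Let $\Sg=\Sg(Q)$ satisfy $\|\Sg-\Ig\|_\op\leq1/4$, and let $\rho=\sqrt k\,\sd(\xg^T\Sg^{-1}\xg)/m$. Then $\rho\leq4k\|\Sg-\Ig\|/(3m)$. If $k\leq m/200$ and $\rho\leq1/40$, equation $({\rm Eq})$ for $Q$ has a unique solution $\Tg$ of trace $m$. It satisfies $\|\Tg-\Sg\|\leq10\rho$, and $Q$ is $144k$-admissible.
\end{lemma}
\begin{proof}
The first claim is \eqref{basic} with $\Ag=\Sg^{-1}-\Ig$. Consider the compact convex set of symmetric $\Tg$ with $\Tr\Tg=m$ and $\|\Tg-\Sg\|\leq10\rho$. On this set $\|\Tg-\Ig\|_\op\leq1/2$ and $\|\Tg^{-1}-\Sg^{-1}\|\leq3\|\Tg-\Sg\|$. Lemma \ref{step} and \eqref{basic} give
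\[
\|\Psi_Q(\Tg)-\Sg\|\leq5\rho+\frac{15k}m\|\Tg-\Sg\|\leq10\rho .
\]
Also $\Tr\Psi_Q(\Tg)=m$. By Brouwer's theorem, $\Psi_Q$ has a fixed point $\Tg$ in the set. Multiplying $\Tg=\Psi_Q(\Tg)$ by $\Tg^{-1}$ and taking the trace yields $\E w_\Tg=1$, so $\Tg$ solves $({\rm Eq})$. Thus $\zg=\nu_\Tg(\xg)$ has second moment matrix $\Ig$, and Lemma \ref{step} gives admissibility.

Any other solution is proportional to $\Tg^{1/2}e^{-\Hg}\Tg^{1/2}$ for some traceless $\Hg\in{\rm Sym}_m$. The function $f(s)=\E\log(\zg^Te^{s\Hg}\zg)$ is convex, and $({\rm Eq})$ gives $f'(0)=f'(1)=\Tr\Hg/m=0$. Hence
\[
0=mf''(0)=\|\Hg\|^2-\frac1m\E(\zg^T\Hg\zg)^2\geq\Big(1-\frac{144k}m\Big)\|\Hg\|^2,
\]
and $\Hg=0$.
\end{proof}

We can now check the third point of Remark \ref{rem}. Let $Q$ be the law of $\xg=\nu_\Ig(\wg)$. Splitting according to whether $\|\wg\|^2\geq m/2$ gives $k(Q)\leq5\kappa_0$. For traceless $\Ag$ we have $\E[\xg^T\Ag\xg]=\E[\xg^T\Ag\xg\,(1-\|\wg\|^2/m)]$, whence $\|\Sg(Q)-\Ig\|\leq\kappa_0\sqrt{5/m}$. So Lemma \ref{pert} applies when $m\geq C\kappa_0^2$.

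We say that a random vector $\zg$ with $\E[\zg\zg^T]=\Ig+\De$ satisfies $(H_\kappa)$ if
\[
\|\zg\|^2\leq\kappa m,\qquad \Var(\zg^T\Ag\zg)\leq\kappa\|\Ag\|^2\ \ (\Ag\in{\rm Sym}_m),\qquad
\|\De\|_\op\leq\frac18,\qquad\|\De\|^2\leq\frac m{\sqrt n}.
\]

\begin{lemma}\label{pilot}
Let $F$ be $\kappa$-admissible with scatter $\Pg$. Suppose $m\geq C_0\kappa$ and $N_0\geq C_0(\kappa L+\kappa^2\eps^{-3})(n+m\sqrt n)$, with $C_0$ a large absolute constant. With probability at least $1-4\eps$, Tyler's estimator $\hat\Pg$ of $\yg_1,\ldots,\yg_{N_0}$ exists, is unique up to scale, and has the following properties. Given $\hat\Pg$, for a new observation $\yg$, the vector $\zg=\nu_{\hat\Pg}(\yg)$ satisfies $(H_{144\kappa})$, and
\begin{equation}\label{target}
\hat\Pg^{1/2}(\Ig+\De)\hat\Pg^{1/2}\ \text{ is proportional to }\ \Pg^{1/2}(\Ig+\Eg)\Pg^{1/2},\qquad\text{with }\|\Eg\|\leq\eps/\sqrt n .
\end{equation}
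\end{lemma}
\begin{proof}
Let $\xg_i=\nu_\Pg(\yg_i)$, with law $Q$ and empirical law $\hat Q$. Put $\hat\Sg=\Sg(\hat Q)$ and $\eta=10^{-3}$. The constants $C$ below do not depend on $C_0$.

The number $k(\hat Q)$ is the norm of the average of the rank one operators $(\xg_i\xg_i^T-\Ig)^{\otimes2}$ on ${\rm Sym}_m$. These have norm at most $m^2$, and their mean has norm at most $\kappa$. Moreover $\E\|\hat\Sg-\Ig\|^2\leq m^2/N_0$. By the matrix Chernoff bounds and Markov's inequality, with probability at least $1-3\eps$,
\begin{equation}\label{three}
\|\hat\Sg-\Ig\|_\op\leq\eta,\qquad k(\hat Q)\leq6\kappa+\frac{Cm^2L}{N_0}\leq\frac m{200},\qquad\|\hat\Sg-\Ig\|^2\leq\frac{m^2}{\eps N_0}.
\end{equation}

We next bound the number $\rho$ attached to $\hat Q$. Let $\hat\Sg_i=\hat\Sg-\xg_i\xg_i^T/N_0$, which is independent of $\xg_i$. On the event $\Omega=\{\|\hat\Sg-\Ig\|_\op\leq\eta\}$ we have $\|\hat\Sg_i-\Ig\|_\op\leq1/2$ and $|\Tr\hat\Sg_i^{-1}-\Tr\hat\Sg^{-1}|\leq4m/N_0$. The Sherman--Morrison formula gives $\xg_i^T\hat\Sg^{-1}\xg_i=g(\xg_i^T\hat\Sg_i^{-1}\xg_i)$, where $g(s)=s/(1+s/N_0)$ is $1$-Lipschitz on $\mR_+$. By \eqref{basic}, applied conditionally on $\hat\Sg_i$,
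\[
\E\big[(\xg_i^T\hat\Sg_i^{-1}\xg_i-\Tr\hat\Sg_i^{-1})^2\,;\ \|\hat\Sg_i-\Ig\|_\op\leq\tfrac12\big]\leq4\kappa\,\E\|\hat\Sg_i-\Ig\|^2\leq\frac{8\kappa m^2}{N_0}.
\]
Therefore $\E[(\xg_i^T\hat\Sg^{-1}\xg_i-g(\Tr\hat\Sg^{-1}))^2;\Omega]\leq C\kappa m^2/N_0$. Averaging over $i$ and using Markov's inequality, we get, outside a further event of probability $\eps$,
\[
\rho^2\leq\frac{C\kappa\,k(\hat Q)}{\eps N_0}\leq\min\Big(\eta^2,\frac{Cm^2}{\eps N_0}\Big).
\]
The last step uses \eqref{three}, $N_0\geq C_0\kappa^2/\eps$ and $N_0^2\geq C_0^2\kappa Lm^2/\eps$. By Lemma \ref{pert}, Tyler's estimator $\Tg$ of the $\xg_i$ exists and is unique, with
\[
\|\Tg-\Ig\|_\op\leq11\eta,\qquad\|\Tg-\Ig\|^2\leq\frac{Cm^2}{\eps N_0}.
\]

Now apply Lemma \ref{step} to the population law $Q$. Writing $\Psi_Q(\Tg)=\Ig+\Eg$, we obtain
\[
\|\Eg\|\leq\frac{5\kappa}m\|\Tg^{-1}-\Ig\|\leq\frac{C\kappa}{\sqrt{\eps N_0}}\leq\frac{\eta\eps}{\sqrt n}.
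\]
By equivariance, $\hat\Pg^{1/2}$ is proportional to $\Pg^{1/2}\Tg^{1/2}\Og$ for an orthogonal $\Og$. Hence $\zg=\Og^T\nu_\Tg(\xg)$ with $\xg=\nu_\Pg(\yg)$, and
\[
\Ig+\De=\bar w\,\Og^T\Tg^{-1/2}(\Ig+\Eg)\Tg^{-1/2}\Og,\qquad \bar w=\E_Qw_\Tg\in[1-11\eta,1+11\eta].
\]
This gives \eqref{target} and $\|\De\|_\op\leq1/8$. As $\De$ is traceless,
\[
\|\De\|^2\leq\|\Ig+\De-\bar w\Ig\|^2\leq C\big(\|\Tg-\Ig\|^2+\|\Eg\|^2\big)\leq\frac{Cm^2}{\eps N_0}\leq\frac m{\sqrt n}.
\]
Finally $\|\zg\|^2=m$, and the variance bound is in Lemma \ref{step}.
\end{proof}

\subsection{A Gaussian vector with unknown mean}
Let $\varphi_d$ be the standard normal density on $\mR^d$, let $\varphi=\varphi_1$, and let $\Phi$ be its distribution function. Translating $\varphi_d$ by a random vector $v$ gives a law which depends on all the moments of $v$. The next map is close to that translation, but its effect on $\varphi_d$ is almost exactly linear in $v$.

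\begin{lemma}\label{kick}
There are maps $K_v:\mR^d\to\mR^d$, jointly measurable in $v\in\mR^d$ and the argument, such that:
\begin{itemize}
\item[(i)] for all $p,p'$, $K_v(p)-K_v(p')=p-p'-\alpha\langle v,p-p'\rangle v$ for some $\alpha\in[0,3]$ with $\alpha\|v\|^2\leq1$;
\item[(ii)] the image of $\varphi_d$ under $K_v$ has density $(1+\langle v,p\rangle)\varphi_d(p)+r_v(p)$, where
\[
\|r_v\|_{L^1}\leq C\,\omega(\|v\|),\qquad\omega(a):=(1+a)e^{-1/(32a^2)},\quad\omega(0):=0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $a=\|v\|$. If $a=0$ or $a>1/4$, the identity map works. Otherwise, for $|s|\leq1/(4a)$, define $h=h(s)$ by
\[
\int_0^he^{sr-r^2/2}\,dr=a .
\]
The integrand exceeds $1/2$ on $[0,2a]$, so $h$ exists and $0<h<2a$. The function $\psi(s)=s-h(s)$ satisfies $\Phi(\psi(s))=\Phi(s)-a\varphi(s)$. Differentiating,
\begin{equation}\label{push}
\varphi(\psi(s))\,\psi'(s)=(1+as)\varphi(s).
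\end{equation}
On the other hand,
\[
\frac{\varphi(\psi(s))}{\varphi(s)}=e^{sh-h^2/2}=1+\int_0^h(s-r)e^{sr-r^2/2}\,dr=1+as-a\bar r
\]
for some $\bar r\in[0,2a]$. Hence $1/\psi'(s)=1-a\bar r/(1+as)\in[1-3a^2,1]$.

Extend $\psi$ continuously to $\mR$ with slope $1$. Let $K_v$ apply $\psi^{-1}$ to the coordinate along $v/a$ and fix the orthogonal coordinates. The bound on $1/\psi'$ gives (i). By \eqref{push}, the image density of this coordinate equals $(1+as)\varphi(s)$ for $|s|\leq1/(4a)$. Both functions have integral $1$ and the first is nonnegative. Their $L^1$ distance is thus at most $2\int_{|s|>1/(4a)}(1+a|s|)\varphi(s)\,ds\leq C\omega(a)$.
\end{proof}

\begin{lemma}\label{mean}
Let $\lambda,t_*>0$. There is a procedure, depending only on $d,\lambda,t_*$, with the following property. It uses at most $2\lambda t_*$ independent copies of a random vector $\xi\in\mR^d$. If $\E\langle\xi,e\rangle^2\leq\lambda/30$ for all unit vectors $e$, its output is within total variation
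\begin{equation}\label{err}
C\lambda t_*\,\E\,\omega(\|\xi\|/\lambda)+C\sqrt{\lambda+d}\;e^{-t_*/4}+e^{-\lambda t_*/3}
\end{equation}
of $\cN(\theta,2\Ig)$, where $\theta=\E\xi$.
\end{lemma}
\begin{proof}
Start from $(q,p)=(0,0)\in\mR^d\times\mR^d$ and run the linear diffusion
\begin{equation}\label{sde}
dq=p\,dt,\qquad dp=-(q+2p)\,dt+2\,d\beta,
\end{equation}
where $\beta$ is a standard Brownian motion. At each point of an independent Poisson process of rate $\lambda$, take a new copy of $\xi$ and replace $p$ by $K_{\xi/\lambda}(p)$. Output $q(t_*)+\zeta$, with $\zeta\sim\cN(0,\Ig)$ independent. The procedure is aborted if it needs more than $2\lambda t_*$ copies. This has probability at most $e^{-\lambda t_*/3}$, and we ignore it from now on.

For the analysis, let $(q',p')$ be driven by the same Brownian motion, jump times and copies of $\xi$, but started independently from $\pi=\cN(\theta,\Ig)\otimes\cN(0,\Ig)$. Let $\pi_t$ be its law at time $t$. We identify laws with their densities.

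\emph{The law $\pi$ is almost stationary.} The diffusion \eqref{sde} is linear and preserves the standard normal law on $\mR^{2d}$. Without jumps, it therefore only moves the mean of $\pi$, with initial velocity $(0,-\theta)$. After time $s$ the density is $(1-s\langle\theta,p\rangle)\pi+o(s)$ in $L^1$. By Lemma \ref{kick}(ii), one jump changes $\pi$ into
\[
\big(1+\langle\theta,p\rangle/\lambda\big)\pi+r,\qquad\|r\|_{L^1}\leq C\,\E\,\omega(\|\xi\|/\lambda).
\]
There is one jump in $[0,s]$ with probability $\lambda s+o(s)$, and more with probability $o(s)$. The diffusion semigroup is strongly continuous on $L^1$. The two terms in $\langle\theta,p\rangle$ therefore cancel, and
\[
\pi_s=\pi+\lambda s\,r+o(s)\quad\text{in }L^1 .
\]
The Markov property gives $\|\pi_{t+s}-\pi_t\|_{L^1}\leq\|\pi_s-\pi\|_{L^1}$. Dividing $[0,t_*]$ into small equal intervals, we get $\|\pi_{t_*}-\pi\|_{L^1}\leq\lambda t_*\|r\|_{L^1}$.

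\emph{The two processes come together.} Let $x=q-q'$, $b=p-p'$, $y=x+b$ and $V=\|x\|^2+\|y\|^2$. Between jumps, $\dot x=y-x$ and $\dot y=-y$, so $\dot V\leq-V$. At a jump with $v=\xi/\lambda$, Lemma \ref{kick}(i) shows that $V$ increases by at most
\[
6|\langle y,v\rangle\langle b,v\rangle|+3\langle b,v\rangle^2 .
\]
Here $v$ is independent of the past, $\E\langle v,e\rangle^2\leq1/(30\lambda)$ for unit $e$, and $\|b\|^2\leq2V$. The conditional mean of the increase is thus at most $(6\sqrt2+6)V/(30\lambda)\leq V/(2\lambda)$. Conditioning on the jump times and then averaging over their Poisson number gives
\[
\E V(t_*)\leq e^{-t_*}e^{t_*/2}\,\E V(0)=e^{-t_*/2}(2\|\theta\|^2+3d)\leq e^{-t_*/2}(\lambda+3d).
\]
The laws of $q(t_*)+\zeta$ and $q'(t_*)+\zeta$ are within total variation $\E\|x(t_*)\|$ of each other. The second is within $\lambda t_*\|r\|_{L^1}$ of $\cN(\theta,2\Ig)$. This proves \eqref{err}.
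\end{proof}

\subsection{Proof of Items $(A)$ and $(C)$}
\begin{lemma}\label{sample}
There is a procedure, depending only on $m,n,\kappa,\eps$, which uses at most $C\kappa L^3(n+m\sqrt n)$ independent copies of a vector $\zg$ satisfying $(H_\kappa)$, and whose output is within total variation $C\eps$ of $\cN(0,\Ig+\De)^{\otimes n}$.
\end{lemma}
\begin{proof}
Let $\Bg=-\frac32\De$, so that $\|\Bg\|_\op\leq3/16$. Suppose first that we have an ideal device $\mathcal O$ which, given $\Yg\in\mR^{m\times n}$, returns $\Bg\Yg+\sqrt2\,\Zg$ with a new standard Gaussian matrix $\Zg$. With $J=\lceil L\rceil$, compute
\[
\Yg_0=0,\qquad\Yg_{j+1}=\mathcal O(\Yg_j)\ \ (0\leq j\leq J),\qquad\Rg=\Yg_J+\Yg_{J+1},\qquad\Xg=\frac{\Rg-\mathcal O(\Rg)}{\sqrt6}.
\]
All these matrices have independent centered Gaussian columns. The column covariances are
\begin{align*}
\Yg_j:&\quad2(\Ig-\Bg^{2j})(\Ig-\Bg^2)^{-1},\\
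\Rg:&\quad\big(4\Ig-2\Bg^{2J}(\Ig+\Bg)\big)(\Ig-\Bg)^{-1},\\
\Xg:&\quad\Ig-\tfrac23\Bg-\tfrac13\Bg^{2J}(\Ig-\Bg^2).
\end{align*}
Since $\Ig-\frac23\Bg=\Ig+\De$, \eqref{tv} shows that $\Xg$ is within $C\eps$ of the required law. Each of the $J+2$ inputs to $\mathcal O$ has column covariance at most $5\Ig$.

We implement $\mathcal O(\Yg)$ by Lemma \ref{mean}, with
\[
d=mn,\qquad\xi=-\tfrac32(\zg\zg^T-\Ig)\Yg,\qquad\lambda=C_1\kappa L(n+m\sqrt n),\qquad t_*=C_1L,
\]
where $C_1$ is a large absolute constant. Each call uses new copies of $\zg$, and the total number is as stated. By coupling the real and ideal procedures until they first differ, the total error is at most the sum of the mean errors of the calls at the \emph{ideal} inputs. So let $\Yg$ be an ideal input. It suffices to show that the mean error of the call is at most $Ce^{-3L}$.

By Gaussian concentration, with probability at least $1-2e^{-3L}$,
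\[
\|\Yg\|_\op^2\leq C(m+n+L),\qquad\|\De\Yg\|^2\leq C(n+L)\|\De\|^2\leq CLm\sqrt n .
\]
On this event, for every $\Vg\in\mR^{m\times n}$ with $\|\Vg\|=1$, and with $\Yg$ held fixed,
\[
\E\langle\xi,\Vg\rangle^2=\tfrac94\big(\Var(\zg^T\Yg\Vg^T\zg)+\langle\De\Yg,\Vg\rangle^2\big)
\leq\tfrac94\big(\kappa\|\Yg\|_\op^2+\|\De\Yg\|^2\big)\leq\lambda/30 .
\]
So Lemma \ref{mean} applies. Since $\lambda\leq2C_1Le^L$, the last two terms of \eqref{err} are at most $e^{-3L}$ when $C_1$ is large.

For the first term, note that $\|\xi\|\leq\frac32(\|\zg\|\,\|\Yg^T\zg\|+\|\Yg\|)$. Given $\zg$, the variables $\|\Yg^T\zg\|^2$ and $\|\Yg\|^2$ are stochastically dominated by $5\kappa m\chi^2_n$ and $5\chi^2_{mn}$. Hence $U=\|\xi\|/(\kappa m\sqrt n)$ satisfies $\E e^{2c_0U^2}\leq2$ for an absolute $c_0>0$, the expectation now being over $\Yg$ and $\zg$. Moreover $\|\xi\|/\lambda\leq U/(C_1L)$, and
\[
\frac{(C_1L)^2}{32U^2}+c_0U^2\geq c\,C_1L .
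\]
It follows that $\E\,\omega(\|\xi\|/\lambda)\leq e^{-cC_1L}\,\E[(1+U)e^{c_0U^2}]\leq Ce^{-cC_1L}$. The first term of \eqref{err} therefore has mean at most $e^{-3L}$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Item $(A)$]
Compute $\hat\Pg$ from the first $N_0$ observations, with $N_0$ as in Lemma \ref{pilot}. If it does not exist or is not unique up to scale, output anything. Otherwise apply Lemma \ref{sample}, with $144\kappa$ in place of $\kappa$, to the vectors $\nu_{\hat\Pg}(\yg_i)$, $i>N_0$, and multiply the result on the left by $\hat\Pg^{1/2}$. By Lemmas \ref{pilot} and \ref{sample} and by \eqref{tv}, the error is at most $C\eps$. It remains to replace $\eps$ by $\eps/C$.
\end{proof}

\begin{proof}[Proof of Item $(C)$]
Let $N_0=\lceil C_0\kappa^2Lm\sqrt n\,\rceil$ with $C_0$ large, $\hat\Si=N_0^{-1}\sum_{i\leq N_0}\yg_i\yg_i^T$ and $\hat\Sg=\Si^{-1/2}\hat\Si\Si^{-1/2}$. We have $\E\|\hat\Sg-\Ig\|^2\leq\kappa^2m^2/N_0$, and changing one observation moves $\hat\Sg$ by at most $2\kappa m/N_0$. The matrix Chernoff bound and the bounded differences inequality give, with probability at least $1-2\eps$,
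\[
\|\hat\Sg-\Ig\|_\op\leq1/10,\qquad\|\hat\Sg-\Ig\|^2\leq C\kappa^2m^2L/N_0\leq m/(2\sqrt n).
\]
For a new observation, $\zg=\hat\Si^{-1/2}\yg$ is an orthogonal transform of $\hat\Sg^{-1/2}\wg$. It therefore satisfies $(H_{2\kappa})$, and $\hat\Si^{1/2}(\Ig+\De)\hat\Si^{1/2}=\Si$. Apply Lemma \ref{sample}, multiply by $\hat\Si^{1/2}$, and replace $\eps$ by $\eps/C$.
\end{proof}

\subsection{Proof of Item $(B)$}
Fix a converter as in Item $(B)$, with $m$ and $n$ larger than a suitable absolute constant.

\begin{lemma}\label{two}
$N\geq cn$.
\end{lemma}
\begin{proof}
Let $\delta=5/\sqrt n\leq1/2$ and $F_\pm=\cN(0,{\rm diag}(1\pm\delta,1\mp\delta,1,\ldots,1))$. These laws are $2$-admissible, with scatter equal to their covariance. For an $n$-sample, $\sum_i(X_{1i}^2-X_{2i}^2)$ has mean $\pm2n\delta$ and variance at most $5n$. Its sign is scale invariant and identifies the law with probability at least $0.95$. Applying this test to the output of the converter gives $d_{\rm TV}(F_+^{\otimes N},F_-^{\otimes N})\geq0.9-2\cdot\frac14$. By \eqref{tv}, $\sqrt N\delta\geq c$.
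\end{proof}

This settles the case $n\geq m^2$, so assume $n\leq m^2$. By \cite{abi}, there is a list of at most $8m^2$ vectors of $\{\pm1\}^m$ such that any four coordinates of a uniformly chosen member are independent uniform signs. Repeating the list, we obtain $(\ag_j)_{j\in\mathbb Z/M\mathbb Z}$ with $16m^2\leq M\leq32m^2$. Its empirical law $Q_0$ has $\Sg(Q_0)=\Ig$ and $k(Q_0)\leq2$.

For a shift $s$, set $\Dg_j=\ag_j\ag_j^T-\ag_{j+s}\ag_{j+s}^T$. These matrices are traceless, and the average of $\|\Dg_j\|^2$ over $j$ and $s$ is $2m^2-2m$. We can thus fix $s$ so that
\begin{equation}\label{design}
\frac1M\sum_j\|\Dg_j\|^2\geq m^2,\qquad\|\Dg_j\|^2\leq2m^2,\qquad\frac1M\sum_l\langle\Dg_l,\Dg_j\rangle^2\leq16m^2 .
\end{equation}
The last bound comes from $k(Q_0)\leq2$.

For $\sigma\in\{\pm1\}^M$, define a law $Q_\sigma$ as follows. Draw a uniform \emph{label} $j$, and return $\ag_j$ if $\sigma_j=1$ and $\ag_{j+s}$ otherwise. Then $k(Q_\sigma)\leq4$ and
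\[
\Sg(Q_\sigma)=\Ig+\Ug,\qquad\Ug=\frac1{2M}\sum_j\sigma_j\Dg_j .
\]
Choose $\sigma$ uniformly at random. By \eqref{design}, $1/128\leq\E\|\Ug\|^2\leq1/32$ and $\Var(\|\Ug\|^2)\leq2m^2/M^2$. Call $\sigma$ \emph{good} if $1/256\leq\|\Ug\|^2\leq1/16$; this has probability $1-O(m^{-2})$. For good $\sigma$, Lemma \ref{pert} shows that $Q_\sigma$ is $576$-admissible, with scatter
\[
\Pg_\sigma=\Ig+\Ug+\Hg,\qquad\|\Hg\|\leq14/m .
\]
To a matrix $\Xg\in\mR^{m\times n}$ we attach the scale invariant numbers $b_j=m\langle\Xg\Xg^T,\Dg_j\rangle/\|\Xg\|^2$.

\begin{lemma}\label{flat}
Let $\Xg$ be the output of the converter on a sample from $Q_\sigma$, and let $\gamma=C_2m/\sqrt n$ with $C_2$ a large absolute constant. With probability at least $1/2$ over $\sigma$ and $\Xg$,
\begin{equation}\label{both}
\frac1{2M}\sum_j\sigma_jb_j\geq10^{-3}\qquad\text{and}\qquad\frac1M\sum_je^{|b_j|/\gamma}\leq20 .
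\end{equation}
\end{lemma}
\begin{proof}
The converter has error at most $1/4$ for good $\sigma$. It is therefore enough to take $\Xg=\Pg_\sigma^{1/2}\Zg$ and to show that, with probability at least $0.8$, $\sigma$ is good and \eqref{both} holds. Let $\Wg=\Xg\Xg^T/n$, so that $b_j=\langle\Wg,\Dg_j\rangle\,m/\Tr\Wg$.

Fix a good $\sigma$. Then $1/2\leq\Tr\Wg/m\leq2$ with probability $1-O(1/n)$. The variable $\langle\Wg,\Ug\rangle$ has mean $\|\Ug\|^2+\langle\Hg,\Ug\rangle\geq1/300$ and variance $O(1/n)$. So the first inequality in \eqref{both} holds with probability $1-O(1/n)$.

For the second, write
\[
\langle\Wg,\Dg_j\rangle=\langle\Wg-\Pg_\sigma,\Dg_j\rangle+\langle\Ug,\Dg_j\rangle+\langle\Hg,\Dg_j\rangle .
\]
Given a good $\sigma$, the first term is a difference of two variables of the form $(\ag^T\Pg_\sigma\ag)(\chi^2_n/n-1)$. Its subexponential norm is thus at most $Cm/\sqrt n$. The second term is a linear combination of the independent signs $\sigma_l$, with variance at most $4m^2/M\leq1$ by \eqref{design}. The third is at most $20$ in absolute value for good $\sigma$. As $m/\sqrt n\geq1$, we can choose $C_2$ so that
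\[
\E\big[e^{2|\langle\Wg,\Dg_j\rangle|/\gamma};\ \sigma\text{ good}\big]\leq2\qquad\text{for every }j .
\]
By Markov's inequality, the event that $\sigma$ is good and the average of these exponentials exceeds $20$ has probability at most $0.1$. The total probability of failure is at most $0.1+O(m^{-2}+n^{-1})\leq0.2$.
\end{proof}

\begin{proof}[End of the proof of Item $(B)$]
If $N>M$ there is nothing to prove, since $M\geq m\sqrt n\geq n$. Let $I$ be the set of labels drawn in the sample, enlarged by a fixed rule to have exactly $N$ elements. It is independent of $\sigma$. Condition on the labels, on $(\sigma_j)_{j\in I}$ and on the internal randomness of the converter. The $b_j$ are then fixed, while the $\sigma_j$, $j\notin I$, are still independent uniform signs.

When the second inequality in \eqref{both} holds, $\sum_jb_j^2\leq40M\gamma^2$. The centered sum $\frac1{2M}\sum_{j\notin I}\sigma_jb_j$ then has conditional variance at most $10\gamma^2/M\leq C/n$. For large $n$, it exceeds $10^{-3}/2$ with conditional probability less than $1/4$. By Lemma \ref{flat}, there is thus an outcome at which \eqref{both} holds and the indices in $I$ contribute at least $10^{-3}/2$ to the first sum. At this outcome, Jensen's inequality gives
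\[
10^{-3}M\leq\sum_{j\in I}|b_j|\leq N\gamma\log\Big(\frac1N\sum_{j\in I}e^{|b_j|/\gamma}\Big)\leq N\gamma\log\frac{20M}N .
\]
Now $M/\gamma\geq c\,m\sqrt n$, and $\log(20M/N)\leq C\log(2+m^2/n)$ by Lemma \ref{two}. Hence $N\geq c\,m\sqrt n/\log(2+m^2/n)$. Together with Lemma \ref{two}, this proves Item $(B)$.
\end{proof}

\section{Conclusions}
For real data with known location, in large dimension, and under a fixed, sufficiently large variance bound on quadratic forms of the directions, $n$ Gaussian vectors with Tyler's scatter cost $n+m\sqrt n$ observations, up to logarithms and up to a common scale. Ellipticity is not required, and the tails are arbitrary.

The exact logarithmic factors remain to be found, as does the best dependence on $\kappa$ and $\eps$. The lower bound concerns the worst case over the class, and smaller classes, such as laws with independent components, may be cheaper. We have also treated only the two extreme weight functions. It would be interesting to obtain the same conversion for Maronna's scatter matrices, uniformly along the families studied in \cite{ccp}.

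\end{document}
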